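# Stability of cascade systems with general distributions: PSPACE-hardness, and #P-hardness for three stations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cascade system, single-server stations form a line, and a waiting customer moves to the next station when that station is empty. For renewal arrivals and i.i.d. service times, Miyazawa and Morozov characterized the stability of two stations by two explicit inequalities, and asked for tractable conditions for more stations. We show that, for general distributions, no such conditions exist under standard complexity assumptions. All thresholds are one, and all distributions are finite mixtures of point masses and shifted exponential distributions, with rational parameters written in binary. When the number of stations is part of the input, deciding positive Harris recurrence is PSPACE-hard. This remains true when the subsystem below the first station is known to be stable and the effective traffic intensity of station 2 is arbitrarily close to either 0 or 1. For exactly three stations, deciding stability is #P-hard under polynomial-time Turing reductions.

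## 1. Introduction

We study the stability of a system of $k$ single-server stations in a line. Each station has its own renewal arrivals and i.i.d. service times. If the queue at station $i$ exceeds a threshold while station $i+1$ is empty, one waiting customer moves there and is served with low priority. Every customer leaves after one service. This is the $k$-station cascade system, and stability means positive Harris recurrence of its Markov description.

Morozov and Steyaert [12] gave sufficient stability conditions for two stations. Delgado and Morozov [2] used fluid limits to obtain necessary conditions and sufficient conditions for general $k$, which do not match. Miyazawa and Morozov [11] settled the case $k=2$ in terms of the arrival and service rates. For $k\ge3$, their criterion involves the effective traffic intensities $\rho_i^*$, the stationary probabilities that the downstream stations hold customers of their own. They point out that these are difficult to evaluate and that tractable conditions are desirable. A conjecture in this direction [10] was disproved by Kim and Kim [9]. That leaves open whether some other efficient criterion exists, possibly one using the entire distributions.

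We answer this question negatively, for explicitly described distributions that satisfy the regularity assumption of [11].

- When $k$ is part of the input, deciding stability is PSPACE-hard. So is distinguishing $\rho_2^*\approx0$ from $\rho_2^*\approx1$ in a stable subsystem (Theorem 3.1).
- For $k=3$, deciding stability is already #P-hard under Turing reductions (Theorem 3.2). Thus the two-station theorem of [11] has no polynomial-time extension by even one station, unless $\mathrm P=\mathrm P^{\#\mathrm P}$.

Both results use non-exponential distributions and parameters written in binary.

The closest earlier negative results concern much richer models. Gamarnik [4, 5] proved undecidability results for constrained random walks and generalized priority policies. Gamarnik and Katz [6] did so for deterministic multiclass networks under static priorities, using feedback between stations, finite buffers and zero service times. Papadimitriou and Tsitsiklis [13] proved intractability of the optimal control of closed networks. A cascade system has no feedback and no control. A station affects the stations above it only through one bit, which says whether it is busy. Recursive stability criteria like that of [11] also occur for queues with coupled service rates [1].

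Our main task is to compute through this one bit. Four stations turn a quantified Boolean formula into a pattern of idle periods. Further stations lengthen and shorten these periods on increasing time scales, and thereby evaluate the quantifiers. The system is stationary, so nothing can be stored in an initial state. Three ingredients are classical: the digit encoding of exact covers by sums [8], counters with dead times [3], and dilation and erosion of sets [7].

Section 2 gives the model and the criterion of [11], and Section 3 states the results. Theorem 3.1 is proved in Section 4 and Theorem 3.2 in Section 5. Section 6 discusses what remains open. Three auxiliary lemmas are proved in the appendix.

## 2. Cascade system and effective traffic intensities

Class-$i$ customers arrive at station $i$ with i.i.d. interarrival times $\tau_{e,i}$ of mean $1/\lambda_i$. They are served there in order of arrival, with i.i.d. service times $\tau_{s,i}$ of mean $1/\mu_i$. Let $Q_i(t)$ be their number at station $i$, including the one in service.

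For $i<k$, whenever $Q_i(t)>c_i$ and station $i+1$ holds no customer, one waiting customer moves there and becomes a class-$i|(i+1)$ customer. These customers have i.i.d. service times of mean $1/\mu_{i|(i+1)}$, and class $i+1$ has preemptive-resume priority over them. All these sequences are independent, and simultaneous events are processed in a fixed order.

Station $i$ is *busy* if $Q_i(t)>0$, and *free* otherwise. We call station $i+1$ its *helper*. The queue lengths and remaining times of the classes originating at stations $i,\dots,k$ form a Markov process $\mathbf X_{i,k}$. If it is stable, we put $\rho_i^*=\mathbb P(Q_i>0)$ under its stationary distribution.

**Definition 2.1.** Let $\eta$ be exponential with mean one. A distribution is *elementary* if it is a finite mixture, with rational weights, of distributions of $a+b\eta$, where $a,b\ge0$ are rational and $a+b>0$. A cascade system is *elementary* if all $c_i=1$, all its distributions are elementary, and every interarrival distribution has a component with $b>0$. As an input to an algorithm, it is given by the list of its parameters in binary.

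The interarrival distributions of an elementary system are unbounded and have absolutely continuous components. Hence Assumption 5.1 of [11] holds, and we have the following criterion.

**Proposition 2.1** ([11, Theorem 5.1 and Remark 5.1]; see also [9]). *For an elementary system, $\mathbf X_{k,k}$ is stable if and only if $\lambda_k<\mu_k$. For $i<k$, $\mathbf X_{i,k}$ is stable if and only if $\mathbf X_{i+1,k}$ is stable and*
$$
\widetilde\rho_i\equiv\frac{\lambda_i}{\mu_i+\mu_{i|(i+1)}(1-\rho^*_{i+1})}<1 .
$$

The next lemma is proved in Appendix A.1.

**Lemma 2.1.** *In an elementary system, let $\mathbf X_{i,k}$ be stable and stationary, where $i<k$. Let class $i|(i+1)$ have constant service time $h$.*

*(i) We have $\mathbb P(Q_{i+1}=0,\ Q_i\ge2)\le\lambda_ih$.*

*(ii) If $\mathbb P(\tau_{e,i}\ge3L)\ge\varepsilon$ and every component of $\tau_{s,i}$ has $a+b\le L$, then*
$$
1-\rho_i^*\ge\frac{\varepsilon}{12}\,(1-\rho_{i+1}^*-\lambda_ih).
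$$

## 3. Complexity of the stability problem

Consider formulas
$$
\Phi=\mathsf Q_1x_1\cdots\mathsf Q_nx_n\ \varphi(x_1,\dots,x_n),\qquad \mathsf Q_j\in\{\exists,\forall\},\tag{3.1}
$$
where $\varphi$ is a nonempty disjunction of terms, each a conjunction of at most three literals on distinct variables. Deciding whether $\Phi$ is true is PSPACE-complete, by negating the usual conjunctive form [14].

**Theorem 3.1.** *Given $\Phi$ and a positive integer $s$, one can construct, in time polynomial in $s$ and the length of $\Phi$, an elementary cascade system with the following properties.*

*(a) $\mathbf X_{2,k}$ is stable, and $\widetilde\rho_i\le2^{-s}$ for $2\le i<k$.*

*(b) If $\Phi$ is true, then $\rho_2^*\le2^{-s}$ and $\widetilde\rho_1\le2^{-s}$.*

*(c) If $\Phi$ is false, then $\rho_2^*\ge1-2^{-s}$ and $\widetilde\rho_1\ge2^{s}$.*

*In particular, deciding the stability of elementary cascade systems is PSPACE-hard.*

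**Remark 3.1.** Unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time algorithm approximates $\rho_2^*$ within $1/3$ for all elementary systems with stable $\mathbf X_{2,k}$. Under the same assumption, every polynomial-time sufficient condition for stability misses some stable systems in which $\widetilde\rho_1,\dots,\widetilde\rho_{k-1}$ are arbitrarily small. Unless $\mathrm{NP}=\mathrm{PSPACE}$, neither stability nor instability always has a polynomial-size certificate that can be checked in polynomial time. This includes certificates based on Lyapunov functions.

For $k=2$, Proposition 2.1 decides stability in polynomial time, because $\rho_2^*=\lambda_2/\mu_2$. One more station changes this.

**Theorem 3.2.** *Deciding the stability of elementary three-station cascade systems is #P-hard under polynomial-time Turing reductions.*

## 4. Construction and proof of Theorem 3.1

Increasing $s$ only strengthens the claims. We therefore assume that $s$ exceeds a sufficiently large absolute constant, and that $s\ge4n+16\ell$, where $\ell$ is the number of terms of $\varphi$.

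### 4.1 Encoding of the formula

Put $\beta=s^4$ and $M=\beta^{2n+2}$. A *piece* is a set $C\subset\{0,\dots,n\}$ together with values $a_j\in\{0,1\}$ for $j\in C\setminus\{0\}$, of one of two kinds:

- $C=\{j\}$ for some $j\ge1$, with either value of $a_j$;
- $C$ consists of $0$ and the indices of the variables in one term, and the $a_j$ make that term true.

For each piece and each $z\in\{0,1\}^C$, define a *weight*
$$
w=|C|\,M+\sum_{j\in C\setminus\{0\}}a_j\beta^{2n+2-j}+\sum_{j\in C}z_j\beta^{j+1}.
$$
The set $\mathcal W$ of weights has at most $s$ elements, all in $[M,5M)$.

Let $V$ consist of those sums of weights that are less than $(n+2)M$. Repetitions and the empty sum are allowed. Such a sum has at most $n+1$ summands, so no carries occur in base $\beta$ and all digits are at most $n+1$. The elements of $V$ are multiples of $\beta$, and $\max V\le(n+5/4)M$.

For $0\le d\le2n+1$, a *node of level $d$* is an equivalence class of elements of $V$ with the same digits in all positions above $d$. For $d\ge1$, its *children* are the nodes of level $d-1$ inside it, labelled by their digit in position $d$. Position $d\ge1$ is *universal* if $d\le n+1$, or if $d=2n+2-j$ with $\mathsf Q_j=\forall$. Otherwise it is *existential*.

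We define two notions of truth for nodes.

- Every node of level $0$ is both *weakly true* and *strongly true*.
- At an existential level, a node is weakly (strongly) true if some child is weakly (strongly) true.
- At a universal level, a node is weakly true if it has two weakly true children. It is strongly true if it has strongly true children labelled $0$ and $1$.

**Lemma 4.1.** *If $\Phi$ is true, the node of level $2n+1$ with leading digit $n+1$ is strongly true. If $\Phi$ is false, no node of level $2n+1$ is weakly true.*

*Proof.* Let $x$ satisfy $\varphi$. Use the piece of one satisfied term, and singleton pieces for the remaining variables. This shows that
$$
(n+1)M+\sum_{j=1}^nx_j\beta^{2n+2-j}+\sum_{j=0}^nz_j\beta^{j+1}\in V\qquad\text{for all }z\in\{0,1\}^{n+1}.
$$
So the corresponding node of level $n+1$ is strongly true. Induction over the quantifiers gives the first claim.

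Conversely, descend from a weakly true node of level $n+1$, always choosing a weakly true child with a positive label. We reach some $v\in V$ whose digits in positions $1,\dots,n+1$ are all positive. In a representation of $v$, the sets $C$ therefore cover $\{0,\dots,n\}$. Their total size is at most $n+1$, so they form a partition. Hence the variable digits of $v$ are all $0$ or $1$, and they satisfy the term whose piece contains $0$.

In particular, above level $n+1$, weakly true children have labels $0$ or $1$ only. Induction over the quantifiers now shows that a weakly true node of level $2n+1$ makes $\Phi$ true. ∎

### 4.2 The cascade system

We use the large constants
$$
K=s^2,\quad N=s^{3s},\quad T=(n+\tfrac32)M,\quad P=(n+8)M,
$$
$$
U=NP+1,\quad L=100\,UP,\quad u_d=U\beta^d .
$$
With $A=2^{s^2}$, we also use the small constants
$$
\Delta=A^{-3},\quad q=A^{-12},\quad \sigma=A^{-20},\quad \varepsilon=A^{-33},\quad \delta=A^{-49}.
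$$

An *$(r,b)$-stream* is a renewal process whose interarrival time is

- $\delta$, with probability $(1-\varepsilon)(1-1/b)$;
- exponential with rate $r$, with probability $(1-\varepsilon)/b$;
- $3L$, with probability $\varepsilon$.

The third case is called a *pause*. We realize each exponential time as the wait for the next point of a Poisson process of rate $r$, whose points are called *marks*. Apart from pauses, customers thus arrive in batches of geometric size with mean $b$, which start at marks.

A service of length $\sigma$ is called *short*. Two types of station are used repeatedly.

- A *holding station with rate $r$* has an $(r,A^{27})$-stream and only short services.
- A *blocking station with distribution $G$* has an $(A^4,A^{27})$-stream. Each service is short with probability $1-q$. Otherwise it is *long* and has distribution $G$. The station is *blocked* during long services.

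Let $\mathsf H(u)$ be a block of $K$ consecutive holding stations with rate $K/u$. Let $\mathsf B(u)$ be a block of $K$ consecutive blocking stations with long services $\sigma+(u/K)\eta$.

We list the stations from $k$ down to $1$, so that each is the helper of the next one listed.

1. The *clock* has service time $T$. Its interarrival time is $P$ with probability $1-\varepsilon$, and $P+\eta$ otherwise.
2. The *trigger* has a $(1,A^{18})$-stream and only short services.
3. The *adder* is a blocking station with $G$ uniform on $\mathcal W$.
4. The *sampler* is a blocking station with long services of length $P+1/N$.
5. For each universal position $d$, in increasing order, there is a block $\mathsf H(1.5u_d)$ followed by a block $\mathsf B(2u_d)$.
6. A block $\mathsf H(10UP)$ follows. Its last station is station 2.
7. Station 1 has Poisson arrivals and exponential services, with $\lambda_1=2^{-s}$, $\mu_1=2^{-2s-1}$ and $\mu_{1|2}=2$.

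Stations $2,\dots,k-1$ are called *inner*. A customer transferred from an inner station has service time $h=A^{-60k}$. We have $k=O(s^3)$, and the system is elementary and can be written down in polynomial time. Note that $k$, $N$, $L$ and $|V|$ are all $2^{O(s\log s)}=A^{o(1)}$.

We first verify (a). The clock is stable, with $1-\rho_k^*\ge1-T/P\ge1/s$. Every inner station has $\lambda_i\le2A^{31}$. Suppose that $\mathbf X_{i+1,k}$ is stable and $1-\rho^*_{i+1}\ge A^{-34(k-i)}$. Then
$$
\widetilde\rho_i\le\frac{\lambda_ih}{1-\rho^*_{i+1}}\le2A^{31-26k}\le2^{-s}.
$$
So $\mathbf X_{i,k}$ is stable, and Lemma 2.1(ii) gives $1-\rho_i^*\ge A^{-34(k-i+1)}$. This proves (a) by induction.

### 4.3 Auxiliary lemmas

From now on $\mathbf X_{2,k}$ is stationary. All statements about sample paths are restricted to $[0,L]$, and endpoints of intervals are disregarded. *With high probability* means outside an event of probability at most $2^{-cs^2}$, for an absolute constant $c>0$.

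Let $\Gamma$ be the set of times in $[0,L]$ at which some inner station $i$ is in one of the following situations:

- $Q_i\ge2$ and $Q_{i+1}=0$;
- less than $\sigma$ has elapsed since one of its marks in $[0,L]$;
- $Q_i=1$ and the current service is short.

A station is *clear on* an interval $J$ if it is free at all times in $J\setminus\Gamma$. It is *busy on* $J$ if it is busy at all times in $J$. The next lemma, proved in Appendix A.2, reduces the dynamics to deterministic rules.

**Lemma 4.2.** *With high probability, $\Gamma$ has measure at most $3A^{-15}$ and the following rules hold.*

*(R1) An inner station is clear on $J$ if its helper is clear on $J$ and it is never blocked in $J$.*

*(R2) A holding or blocking station is busy on $[a,b]$ if its helper is busy on $[a,b]$ and $a$ is one of its own marks.*

*(R3) If the helper of a holding station is clear on $[a,b]$ and $b-a\ge\Delta$, then the station is clear from $a$ until its first mark after $b-\Delta$.*

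*(R4) If the helper of a blocking station is busy on $[t-\Delta,t]$, then the station is busy at $t$, and is blocked at some time in this interval.*

*(R5) A blocking station starts no long service at $t$ if its helper is clear on $[a,t]$, and either $t-a\ge\Delta$ or the station is free at $a$.*

*(R6) Clock arrivals are exactly $P$ apart. Every interval of length $K$ contains a trigger mark. If $t$ is such a mark and the clock is busy on $[t,t+\Delta]$, then so is the trigger. Once the trigger has been free, it is busy only within time $2/A$ after its marks.*

The *input* of a block is the helper of its first station, and the *output* is its last station. The next lemma, proved in Appendix A.3, says that $\mathsf H(u)$ lengthens clear intervals by about $u$, while $\mathsf B(u)$ does the same to busy intervals.

**Lemma 4.3.** *With high probability, every block of the system obeys the following table, for all $[a,b]\subset[0,L]$.*

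| Block | If the input is | then the output is |
|---|---|---|
| $\mathsf H(u)$ | clear on $[a,b]$, with $b-a\ge\Delta$ | clear on $[a,\ b+0.99u]$ |
| $\mathsf H(u)$ | busy on $[a,b]$ | busy on $[a+1.01u,\ b]$ |
| $\mathsf B(u)$ | clear on $[a,b]$ | clear on $[a+1.01u,\ b]$ |
| $\mathsf B(u)$ | busy on $[a,b]$, with $b-a\ge1$ | busy on $[a+1,\ b+0.99u]$ |

A *period* is the interval between two successive clock arrivals. The *phase* of a time is the time elapsed since the last clock arrival. The clock is busy exactly at phases in $[0,T)$.

**Lemma 4.4.** *With high probability, the following hold from the second complete period on.*

*(i) In each period there is a phase $\theta\in[(n+2)M,P-M]$ such that the adder is clear at phases $[\theta,P]$. Before $\theta$, it is blocked at all phases outside $\bigcup_{v\in V}[v,v+s^3-1]$.*

*(ii) For each $v\in V\setminus\{0\}$ there is a fixed interval $I_v\subset[v,v+3s]$ of length $3$ such that, among any $\lceil N/4\rceil$ consecutive periods, there is one in which the adder is clear at the phases $I_v$.*

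*Proof.* By (R1), the trigger is clear at phases $[T,P]$. By (R5), the adder therefore starts no long service at phases $[T+1,P]$. All weights are less than $5M$, so it is not blocked at phases $[P-M,P]$.

From the second complete period on, (R4)–(R6) give two further facts.

- The adder starts long services only within time $1$ after trigger marks.
- It is blocked at some time within $\Delta$ after each trigger mark of phase at most $T-1$.

Let $W_1,W_2,\dots$ be its long services in a given period, with partial sums $S_j$ and $S_0=0$. The first one starts by phase $K+1$. By induction, as long as $S_j\in V$, the $j$th ends at a phase in $[S_j,S_j+j(K+1)]$, and the next starts at most $K+1$ later. Here $(j+1)(K+1)\le s^3-1$, because $j\le n+1$.

The first sum outside $V$ is at least $(n+2)M>T+1$. Let $\theta$ be the phase at which that service ends. No further long service starts in the period, and (R1) gives (i).

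For (ii), fix a representation $v=w_1+\dots+w_m$. We may generate the long services from independent variables indexed by the period and by their order in it. In a given period, consider the event that

- $W_j=w_j$ for $1\le j\le m$;
- there is a trigger mark at a phase in $[S_j+2j,S_j+2j+1]$ for each $0\le j<m$;
- there is no trigger mark at phases $[v-1,v+2m+3]$.

On this event, induction shows that the $j$th long service ends in $[S_j,S_j+2j]$ for $j\le m$. At phases $[v,v+2m+3]$ the trigger is free and no long service starts. So the adder is clear on $I_v=[v+2m,v+2m+3]$.

Given the clock, these events are independent over periods. Each has probability at least $(2s)^{-m}e^{-2m-4}\ge s^{-2s}$. Thus $\lceil N/4\rceil$ given periods all fail with probability at most $\exp(-s^s/4)$. A union bound over $v$ and the periods completes the proof. ∎

Call the interval between two successive long services of the sampler a *gap*; its length may be zero. A long service of the sampler advances the phase by exactly $1/N$ modulo $P$. Hence, from time $5P$ on, we can define a *pointer* that moves continuously around the circle of phases as follows. During gaps it equals the current phase, and during long services it moves at speed $1/U$.

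A *sweep* is one passage of the pointer from $0$ to $P$. It lasts at most $UP$. We consider only sweeps that meet $[2UP,95UP]$, all of which lie inside $[5P,L]$. In a given sweep, let $t_v$ be the time at which the pointer is at $v$.

**Lemma 4.5.** *With high probability, every such sweep has the following properties.*

*(i) For $v<v'$ in $V\cup\{T\}$, we have $0.99\,U(v'-v)\le t_{v'}-t_v\le U(v'-v)$.*

*(ii) The sampler is busy, except possibly in the intervals $[t_v,t_v+Us^3]$ for $v\in V$, and in the last $P$ time units of the sweep.*

*(iii) For each $v\in V\setminus\{0\}$, the sampler is clear on a subinterval of $[t_v,t_v+Us^3]$ of length $\Delta$.*

*Proof.* (i) The upper bound holds because the speed is at least $1/U$. Call $[v,v+s^3]$ the *zone* of $v\in V$. At phases in $[0,T]$ outside the zones, the adder is blocked. There, by (R4), the pointer covers at most $\Delta$ in each gap, against $1/N$ in each long service. So all but a fraction $O(N\Delta)$ of the distance outside the zones is covered at speed $1/U$. The zones occupy a fraction at most $s^3/\beta=1/s$ of $[v,v']$. This gives the lower bound.

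(ii) Suppose that the sampler is free at $t$. Then $t$ lies in a gap, so the pointer equals the phase. By (R4), the adder is not busy on all of $[t-\Delta,t]$. By Lemma 4.4(i), the phase is either in a zone or at least $\theta$. In the first case $t\in[t_v,t_v+Us^3]$ for some $v$. In the second case the adder is clear until the period ends. By (R5) the gap lasts until then, and the sweep ends with that period.

(iii) Let $I$ be the middle third of $I_v$. We claim that some gap in which the pointer meets $I$ has length at least $1/N$. Otherwise, gaps begin at phases in $I$ in at least $N/3$ consecutive periods. In one of those periods the adder is clear on $I_v$. By (R5), that gap has length at least $1$, a contradiction.

Thus some interval $[a,b]$ of length $1/N$ lies in a gap and has its phases in the zone of $v$. By (R4), the adder is not blocked in $[a+\Delta,b-\Delta]$, since its long services exceed $2\Delta$. By (R4) and (R6), there is then no trigger mark in $[a+\Delta,b-2\Delta]$. So the trigger is free on $[a+3/A,b-2\Delta]$. Applying (R1) twice, the sampler is clear on this interval, whose length exceeds $\Delta$. ∎

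### 4.4 The proof of Theorem 3.1

It remains to prove (b) and (c). We work on the event on which Lemmas 4.2–4.5 all hold.

In each sweep, give a node $\nu$ of level $d$ the *window*
$$
[\tau_\nu,\ \tau_\nu+0.01\,u_{d+1}],\qquad \tau_\nu=t_{\min\nu}-P .
$$
Elements of one node of level $d$ differ by at most $s\beta^d$. Elements of different nodes differ by at least $\beta^{d+1}/2$, and $T-\max V\ge M/4$. Lemma 4.5(i) therefore gives the following.

- Windows of the same level are disjoint, also across sweeps.
- A window of level $d\ge1$ contains the window of each child, together with the next $10u_d$ time units.
- In a node of level $d$, the window of child $1$ starts between $0.98u_d$ and $1.01u_d$ after that of child $0$, if both children exist.

Let $O_0$ be the sampler. For universal $d$, let $O_d$ be the output of $\mathsf B(2u_d)$. For existential $d$, let $O_d=O_{d-1}$. Put
$$
J_d=[\,3UP+10(u_1+\dots+u_d),\ 90UP\,].
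$$
We prove two statements by induction on $d$.

- **(S$_d$)** In $J_d$, station $O_d$ is busy outside the windows of the weakly true nodes of level $d$.
- **(C$_d$)** Each window of a strongly true node of level $d$ that does not contain $0$ has a subinterval of length $\Delta$ on which $O_d$ is clear.

For $d=0$, these follow from Lemma 4.5. Here the last $P$ time units of a sweep belong to the window of $\{0\}$ in the next sweep. At an existential position, both statements pass from $d-1$ to $d$ because windows are nested. So let $d$ be universal, and write $u=u_d$.

To prove (S$_d$), let $t\in J_d$ lie outside the windows of the weakly true nodes of level $d$. If a window of level $d-1$ meets $[t-10u,t]$, the window of its parent contains $t$. There is at most one such parent, and it is not weakly true. Hence at most one window of a weakly true node of level $d-1$ meets $[t-10u,t]$.

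By (S$_{d-1}$), station $O_{d-1}$ is thus busy on $[t-10u,t]$ outside one interval of length $0.01u$. By Lemma 4.3, the output of $\mathsf H(1.5u)$ is busy on $[t-8u,t]$ outside one interval of length $1.53u$. In particular, it is busy on some unit interval inside $[t-1.9u,t-1]$. The block $\mathsf B(2u)$ extends this busy interval by at least $1.98u$, so $O_d$ is busy at $t$.

To prove (C$_d$), take a strongly true node not containing $0$, and let $\tau$ be the start of the window of its child $0$. Apply Lemma 4.3 to the clear intervals supplied by children $0$ and $1$. The output of $\mathsf H(1.5u)$ is clear on
$$
[\tau+0.01u,\ \tau+1.48u]\ \cup\ [\tau+1.02u,\ \tau+2.46u]=[\tau+0.01u,\ \tau+2.46u].
$$
Hence $O_d$ is clear on $[\tau+2.03u,\tau+2.46u]$, which lies in the window of the node. This completes the induction.

We now apply Lemma 4.1. If $\Phi$ is false, $O_{2n+1}$ is busy on $J_{2n+1}\supset[4UP,90UP]$. After the final block $\mathsf H(10UP)$, station 2 is busy on $J=[15UP,90UP]$.

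If $\Phi$ is true, every sweep supplies an interval of length $\Delta$ on which $O_{2n+1}$ is clear. Successive intervals are at most $3UP$ apart. The final block extends each by at least $9.9UP$, so station 2 is clear on $J$.

By stationarity, $\rho_2^*$ is the expected fraction of $J$ in which station 2 is busy. The exceptional event has probability at most $2^{-cs^2}$, and outside it $\Gamma$ has measure at most $3A^{-15}$. For large $s$, we obtain
$$
\rho_2^*\le2^{-2s-2}\ \text{ if $\Phi$ is true},\qquad 1-\rho_2^*\le2^{-2s-2}\ \text{ if $\Phi$ is false}.
$$
Since
$$
\widetilde\rho_1=\frac{2^{-s}}{2^{-2s-1}+2(1-\rho_2^*)},
$$
both (b) and (c) follow. By Proposition 2.1, the system is stable exactly when $\Phi$ is true. ∎

## 5. Three-station cascade system

We prove Theorem 3.2 by counting the perfect matchings of a bipartite graph, which is #P-complete [15].

Let the graph have vertices $0,\dots,2m-1$ and $\ell\ge1$ edges. In this section put $\beta=m+1$, give the edge $\{i,j\}$ the weight $\beta^{2m}+\beta^i+\beta^j$, and let
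$$
T^*=m\beta^{2m}+\sum_{i<2m}\beta^i .
$$
Let $S_j$ be the sum of $j$ independent, uniformly chosen weights. Put $\bar w=\mathbb E S_1$ and $R(x)=\sum_{j\ge0}\mathbb P(S_j\le x)$.

A sequence of weights with sum $T^*$ has at most $m$ terms, so no carries occur. Such sequences are therefore exactly the orderings of perfect matchings. Writing $g(T)=\sum_{t=0}^{T-1}R(t)$, we obtain
$$
g(T^*+1)-2g(T^*)+g(T^*-1)=\sum_j\mathbb P(S_j=T^*)=\frac{m!}{\ell^m}\,\#\{\text{perfect matchings}\}.\tag{5.1}
$$

Fix $T\in\{T^*-1,T^*,T^*+1\}$. Let $L$ be $T+1$ plus the largest weight, and let $r\in(0,1/L]$ be rational. Consider the following elementary system.

- Station 3 has service time $T$ and interarrival time $T+r+r\eta$.
- At station 2, the interarrival time is exponential with rate $r$ with probability $r^2$, and equals $r^4$ otherwise. Service times are distributed as $S_1$. Transferred customers have service time $h=r^6$.
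- Station 1 has Poisson arrivals of rate $1+y$, for rational $y\in[0,1]$, and exponential services with $\mu_1=\mu_{1|2}=1$.

**Lemma 5.1.** *$\mathbf X_{2,3}$ is stable, and $\rho_2^*=r\bar w\,g(T)/T+O(L^2r^2)$, with an absolute implied constant.*

*Proof.* We have $\lambda_2\le1/r$ and $1-\rho_3^*=2r/(T+2r)\ge r^2>\lambda_2h$. So $\mathbf X_{2,3}$ is stable. Take its stationary version. As in Section 4.2, batches of mean size $r^{-2}$ start at the marks of a Poisson process of rate $r$.

Outside an event of probability $O(L^2r^2)$, the following hold.

- No batch is in progress at time $0$, and $[0,4L]$ contains at most one mark.
- The batch at that mark, if any, has more than $L$ customers and arrives within time $r$.
- The time in $[0,4L]$ with $Q_3=0$ and $Q_2\ge2$ has measure less than $r$.

The last statement follows from Lemma 2.1(i) and Markov's inequality.

Every interval of length $T+1$ contains at least $r$ units of free time of station 3. Hence it contains a time with $Q_2\le1$. So an interval of length $L$ without class-2 arrivals ends with $Q_2=0$. Consequently, station 2 can be busy at time $3L$ only if there is a mark at some time $3L-a$ with $0\le a\le2L$. Such a mark finds the station free.

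Given the time of this mark, let $X$ be the remaining service time at station 3. It is independent of the subsequent service times of station 2. Its distribution is within total variation distance $2r$ of the uniform distribution on $[0,T]$. Except with conditional probability $O(r)$, it is more than $r$ away from every integer.

In that case the whole batch arrives within time $X$, and is not exhausted by then. All its waiting customers are transferred during the next $r$ time units. No class-2 service ends in that time, because service times are integers. The busy period of station 2 therefore has length $Y=\min\{S_j:S_j>X\}\le L$. Integrating over the time of the mark,
$$
\rho_2^*=r\int_0^{2L}\mathbb P(Y>a)\,da+O(L^2r^2)=r\,\mathbb EY+O(L^2r^2),
$$
where $X$ may now be taken exactly uniform. Wald's identity gives $\mathbb E(Y\mid X)=\bar wR(X)$, so $\mathbb EY=\bar w\,g(T)/T$. ∎

*Proof of Theorem 3.2.* By Proposition 2.1, the system is stable if and only if $y<1-\rho_2^*$. Bisection in $y$ therefore determines $\rho_2^*$ within $r^2$, using $O(\log(1/r))$ stability queries. By Lemma 5.1, this determines $g(T)$ within $O(L^3r)$.

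Choose $r=c\,\ell^{-m}L^{-3}$ for a sufficiently small absolute rational constant $c>0$. Then each of the three values of $g$ in (5.1) is known within $\ell^{-m}/10$, and rounding gives the number of perfect matchings. The number and length of the queries are polynomial in the size of the graph. ∎

## 6. Concluding remarks

Proposition 2.1 reduces stability to the effective traffic intensities. Our results show that, for general distributions, the difficulty of evaluating them belongs to the stability problem itself. No reformulation of the criterion can remove it, unless the complexity classes above collapse.

Both reductions use point masses at precisely chosen locations. They do not apply to systems with Poisson arrivals and exponential services throughout, or with explicitly listed phase-type distributions. The complexity of those cases remains open.

The gap in Theorem 3.1 uses a growing number of stations, whereas Theorem 3.2 queries systems very close to the stability boundary. We have therefore not excluded efficient approximation of $\rho_2^*$ to a fixed accuracy when $k$ is fixed. Finally, both theorems are lower bounds. We do not know whether the stability of elementary systems can be decided in polynomial space.

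## Appendix

### A.1 Proof of Lemma 2.1

(i) Whenever $Q_{i+1}=0$ and $Q_i\ge2$, a class-$i|(i+1)$ customer is in service. The total service given to that class by time $t$ is at most $h$ times the number of class-$i$ arrivals, plus a finite initial amount. Divide by $t$ and apply the ergodic theorem.

(ii) By (i), $\mathbb P(Q_i(0)\le1)\ge1-\rho^*_{i+1}-\lambda_ih$. Condition on the history of arrivals and services up to time $0$, not including the remaining times. The following three events are conditionally independent.

- The remaining class-$i$ service, if any, is at most $L$.
- The next class-$i$ service is at most $L$.
- The interarrival time following the first class-$i$ arrival after $0$ is at least $3L$.

Their probabilities are at least $1/2$, $1/2$ and $\varepsilon$. For the first, note that the remaining life of $a+b\eta$ at any age is stochastically at most $a+b\eta$.

If all three occur and $Q_i(0)\le1$, station $i$ sees at most two class-$i$ customers in $[0,3L]$, and is free for at least $L$ time units. Hence
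$$
3L(1-\rho_i^*)\ge L\,\frac{\varepsilon}{4}\,\mathbb P(Q_i(0)\le1).\qquad∎
$$

### A.2 Proof of Lemma 4.2

The following hold with high probability. We use $kL=A^{o(1)}$ throughout.

1. Every inner stream is waiting for a mark at time $0$, no pause meets $[0,L]$, and all clock interarrival times meeting $[0,L]$ equal $P$. The failure probability is $O(kA^{31}(\delta+L\varepsilon))$.

2. There are at most $A^5$ marks in total, and the marks of each station are more than $\sigma$ apart. The failure probability is $O(kL/A+kLA^8\sigma)$.

3. Every batch has at most $A^{28}$ customers, and so arrives within time less than $\sigma$. At holding and blocking stations, every batch has more than $A^{21}$ customers. The failure probability is $O(kLA^{-2})$.

4. Each trigger batch brings work at least $\Delta$, and their total work is at most $1/A$. The failure probability is $O(L/A)$.

5. Every interval of length $\Delta/2$ contains a mark of each blocking station, and every interval of length $K$ contains a trigger mark. The failure probability is $O(kLA^3e^{-A/4}+Le^{-K/2})$.

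6. No blocking station performs $A^{16}$ consecutive short services. All services last at least $\sigma$, so the failure probability is $O(kLA^{20}\exp(-A^4))$.

7. The total time in which $Q_i\ge2$ and $Q_{i+1}=0$ for some inner $i$ is at most $\sigma$. By Lemma 2.1(i), the failure probability is $O(kLA^{31}h/\sigma)$.

Assume these statements. Then every mark starts a batch. Between two batches, a station spends at most $\sigma$ in short service with $Q_i=1$. Therefore $\Gamma$ has measure at most
$$
\sigma+A^5\sigma+(A^5+k)\sigma\le3A^5\sigma=3A^{-15}.
$$

Rule (R1) is immediate from the definition of $\Gamma$. For (R2), no customer is transferred while the helper is busy. The batch has more than $L/\sigma$ customers, who arrive $\delta<\sigma$ apart and each need service at least $\sigma$. So the station stays busy.

For (R3), choose a time in $[b-\Delta,b]\setminus\Gamma$. At that time the station is free and no batch is arriving, so it stays free until its next mark. Together with (R1), this proves the rule.

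For (R4), there is a mark in the first half of $[t-\Delta,t]$, and the station is busy from that mark until $t$. By statement 6, it cannot spend all this time on short services.

Rule (R6) follows from statements 1, 4 and 5 and the argument for (R2). For its last assertion, a busy period of the trigger starts within $\sigma$ after a mark and lasts at most $1/A$.

It remains to prove (R5). Call a service at a blocking station *quiet* if it starts after the station's first mark in $[0,L]$, and the helper has been busy for at most $4A^5\sigma$ time units since the station's latest mark. This is determined before the service time is drawn. Hence, except with probability at most $9kA^{10}q=9kA^{-2}$, none of the first $9A^{10}$ quiet services of any blocking station is long.

A short service can be in progress only at times in $\Gamma$ or while the helper is busy. Thus each mark accounts for at most $7A^5+1$ short quiet services, and there are at most $8A^{10}$ in total. Consequently no quiet service is long.

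In either case of (R5), a service starting at $t$ has its latest mark after $a-\sigma$. The helper has then been busy for at most $\sigma+3A^5\sigma$ since that mark. So the service is quiet, and hence short. ∎

### A.3 Proof of Lemma 4.3

Associate with each of the $K$ stations of a block an independent Poisson process of rate $K/u$ on the real line. For a holding station, this is its process of marks. For a blocking station, it generates the long services: one that starts at $t$ ends at the first point after $t+\sigma$.

Let $f_j^{\pm}(t)$ be the first point of the $j$th process after $t\pm2\Delta$, and put $F^\pm=f_K^\pm\circ\dots\circ f_1^\pm$. For fixed $t$, the variable $F^\pm(t)-t\mp2K\Delta$ is a sum of $K$ independent exponential variables of mean $u/K$. It lies within $u/200$ of $u$, except with probability $2e^{-cK}$. Take a union bound over the blocks and the integers $t\in[0,L]$. Since $F^\pm$ are nondecreasing, with high probability
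$$
F^-(t)\ge t+0.99u,\qquad F^+(t)\le t+1.01u,\qquad t\in[0,L].\tag{A.1}
$$

Consider the $j$th station of a holding block. If its helper is clear on $[a,b]$ with $b-a\ge\Delta$, then (R1) and (R3) make it clear on $[a,\max\{b,f_j^-(b)\}]$. If its helper is busy on $[a,b]$, then (R2) makes it busy on $[f_j^+(a),b]$.

Now consider the $j$th station of a blocking block. Suppose that its helper is clear on $[a,b]$. By (R5), no long service starts in $[a+\Delta,b]$, and any earlier one has ended by $f_j^+(a)$. So the station is clear on $[f_j^+(a),b]$, by (R1).

Suppose instead that its helper is busy on $[a,b]$ with $b-a\ge\Delta$. By (R4), the station is busy on $[a+\Delta,b]$ and is blocked at some time in $[b-\Delta,b]$. That long service cannot end before $f_j^-(b)$. So the station is busy on $[a+\Delta,\max\{b,f_j^-(b)\}]$.

Iterate these four statements over $j=1,\dots,K$. Monotonicity of the $f_j^\pm$, the bound $K\Delta<1$ and (A.1) give the table. ∎

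## References

[1] S. Borst, M. Jonckheere and L. Leskelä. Stability of parallel queueing systems with coupled service rates. *Discrete Event Dynamic Systems* 18 (2008).

[2] R. Delgado and E. Morozov. Stability analysis of cascade networks via fluid models. *Performance Evaluation* 82 (2014).

[3] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

[4] D. Gamarnik. On deciding stability of constrained homogeneous random walks and queueing systems. *Mathematics of Operations Research* 27 (2002), 272–293.

[5] D. Gamarnik. Computing stationary probability distributions and large deviation rates for constrained random walks. The undecidability results. arXiv:math/0204268.

[6] D. Gamarnik and D. Katz. On deciding stability of multiclass queueing networks under buffer priority scheduling policies. *Annals of Applied Probability* 19 (2009), 2008–2037.

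[7] J. Serra. *Image Analysis and Mathematical Morphology*. Academic Press, 1982.

[8] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, Plenum, 1972, 85–103.

[9] B. Kim and J. Kim. Stability of a cascade system with multiple stations. *Queueing Systems* 104 (2023).

[10] M. Miyazawa and E. Morozov. Stability condition of a cascade system with a general number of stations. *Queueing Systems* 100 (2022).

[11] M. Miyazawa and E. Morozov. Stability of a cascade system with two stations and its extension for multiple stations. *Queueing Systems* 104 (2023). arXiv:2203.14294, version of July 9, 2023.

[12] E. Morozov and B. Steyaert. Stability analysis of a two-station cascade queueing network. *Annals of Operations Research* 202 (2013).

[13] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of optimal queuing network control. *Mathematics of Operations Research* 24 (1999), 293–305.

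[14] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. *Proceedings of the 5th ACM Symposium on Theory of Computing* (1973), 1–9.

[15] L. G. Valiant. The complexity of computing the permanent. *Theoretical Computer Science* 8 (1979), 189–201.
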